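# A Conditional Arithmetic Lower Bound for Maximizing Concave Polynomials in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be a concave function of a fixed number of variables, evaluated by an algorithm $\mathcal A$ in $T$ arithmetic operations. Toledo showed how to find $\max F$ in $T^{O(1)}$ operations when the variables of $\mathcal A$ are polynomials of bounded degree in the input point. We show that the bound on the degree cannot be removed, even in one dimension and even if we only ask whether $\max F\ge y$. We assume the Shub–Smale hypothesis on factorials, which follows from the average-case hardness of factoring for circuits.

The hard function is a single polynomial, concave on $[-1,1]$ and known in advance, and the threshold $y$ is the only input. The lower bound holds for algorithms that use field operations and sign tests and build their constants from $1$. They may also extract roots, provided that the degrees of the extractions on which any one number depends have a polynomially bounded product.

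In the same model, under a factoring assumption for moduli of a special form, we obtain a similar bound for two-parameter max flow, $s$-$t$ distance and spanning tree problems on graphs with three edges.

## 1 Introduction

Let $F$ be a concave function on a convex subset of $\mathbb R^d$, with $d$ fixed, and let $\mathcal A$ evaluate $F$ in $T$ arithmetic operations. Megiddo's parametric search [13] turns such an evaluator into an algorithm for maximizing $F$. The number of operations is polynomial in $T$ and independent of the sizes of the numbers. Cohen and Megiddo [8] and Norton, Plotkin and Tardos [14] proved this in every fixed dimension for evaluators whose variables are linear in the input point. Toledo [19] extended it to polynomials of bounded degree.

Toledo's evaluators may still not multiply freely. They first compute polynomials of bounded degree, and afterwards only add, scale and compare. It is natural to ask whether this restriction belongs to the method or to the problem. Can every concave function that is cheap to evaluate also be maximized cheaply?

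If the maximum must be written down exactly, Galois theory forbids this, as in the work of Bajaj [1]. Hochbaum [10] showed that for non-quadratic concave objectives, the number of operations needed to approximate a maximizer must grow with the accuracy. Neither obstruction applies to the *threshold problem*: given $y$, decide whether $\max F\ge y$. For a univariate polynomial of degree $\delta$, degree arguments in the style of [4] give at best $\Omega(\log\delta)$ for this problem, and one evaluation already costs that much. Without concavity the problem is NP-hard in the bit model [15], but that proof hides a solution among exponentially many local extrema. We know of no earlier superpolynomial lower bound, conditional or not, on the number of arithmetic operations for concave functions in fixed dimension.

We prove such a bound in one dimension. Let $\mu(k)$ be the least number of additions, subtractions and multiplications that produce a non-zero multiple of $k!$ from $1$. The hypothesis of Shub and Smale [17] is that $\mu(k)$ is not bounded by a polynomial in $\log k$. For each $\ell$ we construct a polynomial $F_\ell$ that is strictly concave on $[-1,1]$ and can be evaluated in $O(\ell^3)$ operations. Our main result is that if its threshold problem can be solved with $S$ field operations and sign tests, then
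$$\mu(2^\ell)=O(S+\ell\log\ell).$$
Under the hypothesis, therefore, $S$ is not polynomial in the evaluation time.

If factoring $m$-bit numbers on average needs circuits of size $2^{m^{\Omega(1)}}$, we can say more. In one dimension, parametric search tolerates $O(\log T)$ multiplications of variables, but no polynomial algorithm in our model tolerates $\log^C T$ of them, for a suitable constant $C$.

The proof starts from a standard path argument, as in [17]. An algorithm that compares $y$ with $\alpha=\max F$ must compute a non-zero integer polynomial $G$ with $G(\alpha)=0$. Shub and Smale work with equality tests over $\mathbb C$, where they can force $G$ to vanish at $1,\dots,k$. Over $\mathbb R$ binary search defeats their example, and a concave function gives us only the one root $\alpha$. Nor can $F$ have critical points at $1,\dots,k$, since $F'$ would then refute the hypothesis by itself.

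Instead we construct one irrational number whose conjugates, reduced modulo any prime $p\le k$ outside a short list, cover all of $\mathbb F_p$. Every integer value of $G$ is then divisible by all these primes. We realize this number as the maximum of a polynomial with a short program. Here we borrow an idea of Plaisted [16], in the Chebyshev form of Perrucci and Sabia [15] (see also [6]): one root of unity of composite order carries many independent roots of prime order.

Our second result concerns the graph problems treated in [19]. We give an explicit instance with two parameters and three edges, whose weights have degree $\delta$ and are concave on the whole plane. Solving it in $(\log\delta)^{O(1)}$ operations would yield small circuits that factor products of two primes congruent to $1$ modulo $\delta$.

Our model charges unit cost for field operations and sign tests. Toledo also allows polynomial systems of constant size to be solved, and suggests doing so symbolically. Symbolic arithmetic on a number that depends on root extractions of degrees $m_1,\dots,m_h$ takes place in an algebra of dimension $m_1\cdots m_h$. Our lower bounds allow any root extractions for which this dimension is polynomially bounded. For unrestricted combinations of roots of bounded degree, we prove only that the maximum itself cannot be output. The threshold problem in that model remains open.

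## 2 Comparing a Threshold with the Maximum

We first fix the model and recall what parametric search achieves in it.

**Definition** An *algorithm* is a finite computation tree that starts from its real inputs and the constant $1$. A step is a field operation, a three-way branch on the sign of a value, or a *root step of degree $m$*. A root step takes a monic polynomial of degree $m$ whose coefficients have been computed, and returns its $j$-th smallest distinct real root, for a specified $j$. The *time* of the algorithm is the depth of the tree.

**Definition** The *width* of a value is the product of the degrees of the root steps from which it is computed, directly or indirectly. The width of an algorithm is the largest width of any of its values. An algorithm without root steps has width $1$.

No uniformity is required, so the tree may be tailored to $F$ at no cost. A general algorithm that reads a program for $F$ gives such a tree once that program is fixed.

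**Definition** For an integer polynomial $G$, let $\tau(G)$ be the least number of additions, subtractions and multiplications that compute $G$ from $1$ and the variables.

Thus $\deg G\le2^{\tau(G)}$, and $\tau(m)\le2\log_2m$ for a positive integer $m$. The function $\mu(k)=\min_{m\ne0}\tau(m\,k!)$ is non-decreasing.

The next lemma is the one dimensional method of [13, 19], with the dependence on the degree made explicit.

**Lemma 1** *Let $F$ be continuous and concave on $[-1,1]$. Suppose it is evaluated in time $T$ without root steps, dividing only by numbers independent of $x$, and with all values polynomials of degree at most $\delta$ in $x$. Then its threshold problem can be solved in time $O(T^2\delta^{O(1)})$ and width at most $\delta^2$.*

**Proof:** Run the evaluator on coefficient vectors. Maintain an interval $[a,b]$ that contains a maximizer and on whose interior all comparisons made so far have constant outcomes.

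At a new comparison, list the real roots $z\in(a,b)$ of its polynomial. For each $z$, run the evaluator just to the right of $z$, reading each sign from the first non-vanishing derivative at $z$. This gives the right derivative of $F$ at $z$. Discard the part of the interval to the left of $z$ if this derivative is positive, and the part to the right otherwise.

At the end, $F$ is a known polynomial on $[a,b]$. Compare $y$ with its values at the endpoints and critical points. No value involves more than two roots. ■

### 2.1 What Must the Algorithm Compute?

Without root steps the following lemma is the usual path argument. The additional inputs $u$ are needed only in Section 6.

**Lemma 2** *Fix $u\in\mathbb R^h$ and $\alpha\in\mathbb R$. Suppose that an algorithm with inputs $(u,y)$, time $S$ and width $\Delta$ gives one answer for all $y\in(\alpha-\epsilon,\alpha)$ and another for all $y\in(\alpha,\alpha+\epsilon)$. Then there is $G\in\mathbb Z[U_1,\dots,U_h,Y]$ such that $G(u,Y)$ is not the zero polynomial, $G(u,\alpha)=0$, and $\tau(G)=O(S\Delta^8)$.*

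**Proof:** We first remove divisions by storing each value as a numerator and a positive denominator. In a root step for $w^m+\sum a_iw^i$, let $b$ be the product of the denominators of the $a_i$. We extract the corresponding root of $w^m+\sum a_ib^{m-i}w^i$ and give it the denominator $b$. The new coefficients are computed without division in $O(m^2)$ steps. Since $m\le\Delta$, the time becomes $O(S\Delta^2)$, and the width does not increase.

We use standard properties of semi-algebraic functions of one variable [3]. After decreasing $\epsilon$, the following hold on each of the two sides of $\alpha$:

- All inputs $y$ follow the same path.
- Each value on the path is continuous in $y$ and has constant sign.
- The complex roots of the polynomial in each root step are continuous semi-algebraic functions of $y$. Which of them are equal, and which are complex conjugates, does not depend on $y$.

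All these functions are bounded, because there are no divisions and the polynomials are monic. Hence they have one-sided limits at $\alpha$.

Consider the values on the two paths, together with all differences of two complex roots belonging to the same root step. Call such a function *critical* if it is nowhere zero on its side but tends to $0$ at $\alpha$. We claim that a critical function exists.

Suppose not. We show by induction that the two paths coincide and that each value has the same limit from both sides. Arithmetic steps preserve this. At a test, the tested value has on both sides the sign of its limit, because a value with limit $0$ is identically zero.

At a root step, the polynomial tends to the same monic polynomial from both sides. On each side distinct roots have distinct limits. In particular, a non-real root has a non-real limit, since otherwise it would share its limit with its conjugate. So the distinct real roots tend, in order, to the distinct real roots of the limit polynomial, and the $j$-th has the same limit from both sides. The two paths therefore end in the same leaf, which is a contradiction.

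Let $v$ be critical, and keep only the steps on which it depends. If $v$ is a difference of roots, take the corresponding root step twice. Execute these steps formally over $\mathbb Z[U,Y]$, adjoining at each root step a formal root of its monic polynomial. We obtain an algebra $\mathcal R$, free of rank $D\le\Delta^2$ over $\mathbb Z[U,Y]$, and an element $\hat v\in\mathcal R$. For each $y$ on the relevant side, substituting the actual inputs and roots gives a homomorphism $\mathcal R\to\mathbb C$ that sends $\hat v$ to $v(y)$.

Represent each formal value by its multiplication matrix. A root step replaces the existing matrices by block diagonal copies and introduces a block companion matrix. Every step thus costs $O(D^3)$ operations in $\mathbb Z[U,Y]$. Berkowitz's algorithm [5] then computes the characteristic polynomial $\sum_j\chi_j(U,Y)z^j$ of $\hat v$ with $O(D^4)$ further operations and no division. The total is $O(S\Delta^8)$.

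Let $j$ be least such that $\chi_j(u,Y)$ is not the zero polynomial. Since $v(y)\ne0$, the Cayley–Hamilton theorem gives
$$\chi_j(u,y)+\chi_{j+1}(u,y)v(y)+\chi_{j+2}(u,y)v(y)^2+\cdots=0 .$$
Letting $y$ tend to $\alpha$, we get $\chi_j(u,\alpha)=0$. Take $G=\chi_j$. ■

## 3 Constructing a Hard Number

Fix a prime $r$. The constants in $O(\cdot)$ may depend on it. For $\ell\ge2$ put
$$k=2^\ell,\qquad n=(r+2)\ell+4 .$$
Let $q_1,\dots,q_n$ be the first $n$ primes congruent to $1$ modulo $2r$, and let $M=q_1\cdots q_n$. The prime number theorem for progressions gives $q_n=O(n\log n)$, so $\log M=O(\ell\log\ell)$.

Choose a primitive root $\gamma_i$ modulo $q_i$. For $a\in\mathbb Z/r$, let $H_{i,a}\subset\{1,\dots,q_i-1\}$ consist of the residues $\gamma_i^m$ with $m\equiv a\pmod r$. Since $2r$ divides $q_i-1$, the residue $-1$ lies in $H_{i,0}$. Each $H_{i,a}$ is therefore invariant under $h\mapsto q_i-h$.

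**Definition** The *Gaussian periods* of $q_i$ are the real algebraic integers
$$\eta_{i,a}=\sum_{h\in H_{i,a}}\exp(2\pi\sqrt{-1}\,h/q_i),\qquad a\in\mathbb Z/r .$$

They lie in $\mathbb Z[\zeta]$, where $\zeta=\exp(2\pi\sqrt{-1}/M)$. Put $\Gamma=(\mathbb Z/r)^n$. Every automorphism of $\mathbb Q(\zeta)$ acts on the periods by $\eta_{i,a}\mapsto\eta_{i,a+s_i}$ for some $s\in\Gamma$. By the Chinese remainder theorem, every $s\in\Gamma$ occurs. We need one classical identity.

**Lemma 3** *The $r\times r$ matrix $A_i=(\eta_{i,a+t})_{t,a}$ satisfies $(\det A_i)^2=q_i^{\,r-1}$.*

**Proof:** Drop the index $i$, and let $\omega=\exp(2\pi\sqrt{-1}/q)$. Then
$$\sum_a\eta_a\eta_{a+b}=\sum_{h'\in H_b}\ \sum_{h=1}^{q-1}\omega^{h(1+h')}.$$
The inner sum is $q-1$ if $h'\equiv-1$, and is $-1$ otherwise. Hence $AA^{\mathsf T}=qI-\frac{q-1}{r}J$, where $J$ is the all-ones matrix. Its eigenvalues are $q$, with multiplicity $r-1$, and $1$. ■

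Our number is a quadratic form in the periods. Let $N=r^2\binom n2$ and $B=Nk$. For an integer vector $c=(c_{ijab})$ of length $N$, define
$$\alpha(c)=\sum_{i<j}\ \sum_{a,b\in\mathbb Z/r}c_{ijab}\,q_iq_j\,\eta_{i,a}\,\eta_{j,b}.$$
Write $\alpha_s(c)$ for its conjugate under $s\in\Gamma$.

**Lemma 4** *More than half of the vectors $c\in\{1,\dots,B\}^N$ have the following property. If $G\in\mathbb Z[Y]$ vanishes at $\alpha(c)$, then for every integer $y$, the number $G(y)$ is divisible by every prime $p\le k$ that does not divide $M$.*

**Proof:** Fix such a prime $p$ and a ring homomorphism $\varphi:\mathbb Z[\zeta]\to\overline{\mathbb F}_p$. Define $f\in\Gamma$ by $(p\bmod q_i)\in H_{i,f_i}$, and let $e\in\{1,r\}$ be the order of $f$. Then
$$\varphi(\eta_{i,a})^p=\varphi(\eta_{i,a+f_i}),$$
so the images of all the periods lie in the field $K$ with $p^e$ elements. For $s\in\Gamma$, the formula $L_s(c)=\varphi(\alpha_s(c))$ defines an $\mathbb F_p$-linear map $L_s:\mathbb F_p^N\to K$. It satisfies $L_s(c)^p=L_{s+f}(c)$.

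We claim that if $s'-s$ is not a multiple of $f$, then $(L_s,L_{s'})$ maps onto $K^2$. Otherwise there is a non-zero pair $(\lambda,\lambda')\in K^2$ such that $\lambda L_s(c)+\lambda'L_{s'}(c)$ has trace $0$ over $\mathbb F_p$ for every $c$. Writing out the trace gives a non-trivial relation among coefficient vectors:
$$\sum_{m=0}^{e-1}\left(\lambda^{p^m}L_{s+mf}+(\lambda')^{p^m}L_{s'+mf}\right)=0.\tag{1}$$

The subspace of $\Gamma$ spanned by $f$ and $s'-s$ has dimension at most two. So there are coordinates $i<j$ such that the projection onto them is injective on this subspace. The $2e$ subscripts in (1) are distinct and their differences lie in the subspace. They therefore have distinct projections.

The coefficients of $L_t$ in the positions $(i,j,\cdot,\cdot)$ form row $(t_i,t_j)$ of the matrix $q_iq_j\,\varphi(A_i\otimes A_j)$. By Lemma 3 this matrix is invertible, so distinct rows are linearly independent. This contradicts (1) and proves the claim.

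Choose one $s$ from each coset of $\langle f\rangle$ in $\Gamma$. There are at least $2^{n-1}$ cosets. For uniform $c\in\mathbb F_p^N$, the claim shows that the corresponding values $L_s(c)$ are uniform in $K$ and pairwise independent. By Chebyshev's inequality, they all miss a given element of $\mathbb F_p$ with probability at most $|K|/2^{n-1}\le k^r/2^{n-1}$.

Now let $c$ be uniform in $\{1,\dots,B\}^N$. Each residue vector modulo $p$ has probability at most $(1/p+1/B)^N\le3p^{-N}$. There are at most $k^2$ pairs consisting of a prime and a residue. The probability that some residue is missed for some prime is thus at most
$$3k^{r+2}/2^{n-1}=3/8 .$$

Suppose that none is missed, and let $G(\alpha(c))=0$. Given $p$ and $y$, choose $s$ with $L_s(c)=y\bmod p$. Since $G$ has integer coefficients, $G(\alpha_s(c))=0$. Applying $\varphi$ gives $G(y)\equiv0\pmod p$. ■

From now on $c$ is a fixed vector with this property, and $\alpha=\alpha(c)$.

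## 4 Turning the Number into a Maximum

Let $C_m\in\mathbb Z[z]$ be the Chebyshev polynomial defined by $C_m(2\cos\theta)=2\cos m\theta$. Put $\xi=2\cos(2\pi/M)$ and $\Lambda=NBM^2$, and define
$$P_{i,a}(z)=\sum_{h\in H_{i,a}}(q_i-h)\,C_{hM/q_i}(z),$$
$$g(z)=\sum_{i<j}\sum_{a,b}c_{ijab}\,P_{i,a}(z)P_{j,b}(z),$$
$$\Phi(z)=g(z)+1000\,\Lambda\,\bigl(C_M(z)-2\bigr).$$
The coefficients $q_i-h$ make every $P_{i,a}$ stationary at $\xi$, and the last term of $\Phi$ supplies the concavity. Let $m_0$ be an integer nearest to $80M^2\xi$, and set
$$F_\ell(x)=\Phi\!\left(\frac{m_0+x}{80M^2}\right).$$

**Lemma 5** *The polynomial $F_\ell$ is strictly concave on $[-1,1]$, and its maximum there is $\alpha$.*

**Proof:** Pairing $h$ with $q_i-h$ gives
$$P_{i,a}(\xi)=\sum_{h\in H_{i,a}}2(q_i-h)\cos(2\pi h/q_i)=q_i\eta_{i,a}.$$
The derivative of $P_{i,a}(2\cos\theta)$ at $\theta=2\pi/M$ is
$$-\frac{2M}{q_i}\sum_{h\in H_{i,a}}h(q_i-h)\sin(2\pi h/q_i),$$
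and the same pairing shows that it is $0$. Since $\sin(2\pi/M)\ne0$, we get $P'_{i,a}(\xi)=0$. Also $C_M(\xi)=2$ and $C_M'(\xi)=0$. Hence $\Phi(\xi)=\alpha$ and $\Phi'(\xi)=0$.

Let $\|\cdot\|$ denote the maximum norm on $[-2,2]$. Markov's inequality states that $\|Q'\|\le\frac12m^2\|Q\|$ for a polynomial $Q$ of degree at most $m$. We have $\|P_{i,a}\|\le q_i^2$ and $q_iq_j\le M$, so $\|g\|\le\Lambda$. Since $\deg g\le2M$,
$$\|g''\|\le4M^4\Lambda,\qquad \|g'''\|\le8M^6\Lambda,\qquad \|C_M'''\|\le M^6/4 .\tag{2}$$
The differential equation $(4-z^2)C_M''-zC_M'+M^2C_M=0$ gives
$$C_M''(\xi)=-\frac{2M^2}{4\sin^2(2\pi/M)}\le-\frac{M^4}{8\pi^2}\le-\frac{M^4}{80}.$$

Let $I$ be the interval $|z-\xi|\le1/(40M^2)$. It lies in $[-2,2]$, since $\xi>0$ and $2-\xi=4\sin^2(\pi/M)\ge16/M^2$. By (2), $C_M''\le-M^4/160$ on $I$. Hence on $I$,
$$\Phi''\le4M^4\Lambda-\tfrac{1000}{160}M^4\Lambda\le-2M^4\Lambda.\tag{3}$$
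The substitution defining $F_\ell$ maps $[-1,1]$ into $I$, and it maps a point $x^\star\in[-\frac12,\frac12]$ to $\xi$. The lemma follows. ■

**The evaluation time.** The identities $C_{2m}=C_m^2-2$ and $C_{2m+1}=C_mC_{m+1}-z$ compute $C_m(z)$ in $O(\log m)$ operations. We use them for $C_M(z)$ and for $z_i=C_{M/q_i}(z)$. The three-term recurrence then gives all the values $C_{hM/q_i}(z)=C_h(z_i)$ in $O(q_i)$ operations. All the $P_{i,a}(z)$ therefore cost $O(\ell^2\log\ell)$.

Building the $N$ coefficients from $1$ and forming $g$ costs $O(N\log B)=O(\ell^3)$. The other constants have $O(\ell\log\ell)$ bits. In total, $F_\ell$ is evaluated with $O(\ell^3)$ additions, subtractions and multiplications, and one division by an integer. We can now prove the main theorem.

**Theorem 1** *Fix a prime $r$. For every $\ell\ge2$ there is a polynomial $F_\ell\in\mathbb Q[x]$ of degree $2^{O(\ell\log\ell)}$ that is strictly concave on $[-1,1]$ and is evaluated without branching in $O(\ell^3)$ field operations. Its maximum $\alpha$ on $[-1,1]$ has the following properties.*

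*(a) If an algorithm of time $S$ and width $\Delta$ decides for every rational $y$ whether $\alpha\ge y$, then*
$$\mu(2^\ell)=O(S\Delta^8+\ell\log\ell).$$

*(b) No algorithm with rational inputs whose root steps have degree less than $r$ computes $\alpha$, whatever its time and width.*

**Proof:** (a) The set of real $y$ that reach a given leaf is a finite union of points and intervals. Since the algorithm is correct on the rationals, it answers "yes" on an interval just below $\alpha$ and "no" on an interval just above it. Lemma 2 gives a non-zero $G\in\mathbb Z[Y]$ with $G(\alpha)=0$ and $s=\tau(G)=O(S\Delta^8)$.

Since $\deg G\le2^s$, some $y_0\in\{1,\dots,2^s+1\}$ has $G(y_0)\ne0$. By Lemma 4, the integer $M\,G(y_0)$ is divisible by every prime $p\le k$. Each prime occurs in $k!$ with exponent less than $k$, so
$$Z=\bigl(M\,G(y_0)\bigr)^{2^\ell}$$
is a non-zero multiple of $k!$. Computing $y_0$, $G(y_0)$ and $M$, and then squaring $\ell$ times, shows that $\tau(Z)=O(s+\log M+\ell)$.

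(b) If $\alpha$ were rational, it would be an integer. Lemma 4 with $G=Y-\alpha$ and $p=2$ would then make $y-\alpha$ even for every integer $y$. So $\alpha$ is irrational. Its conjugates form an orbit of $\Gamma$, so its degree is a positive power of $r$. Every computed number lies in a tower of extensions of degrees less than $r$, and so has degree prime to $r$. ■

The argument for (b) is the classical one. It applies equally if a step may solve any polynomial system with fewer than $r$ complex solutions. For large $r$, it therefore covers systems of any given constant size and degree.

**Remark.** Part (a) also holds for randomized algorithms that are correct with probability greater than $1/2$ on every rational input. There are finitely many trees of time at most $S$ and width at most $\Delta$. Choose $\epsilon$ so that each of them has constant behavior on $(\alpha-\epsilon,\alpha)$ and on $(\alpha,\alpha+\epsilon)$, and choose a rational point in each interval. Some tree is correct at both points, and Lemma 2 applies to it.

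**Remark.** The difficulty lies in deciding exactly within a time independent of $y$. By (2) and (3), $\max|F_\ell'''|<2\min|F_\ell''|$ on $[-1,1]$. Newton's method for $F_\ell'$, started at $0$, is therefore within $2^{-2^m}$ of $x^\star$ after $m$ iterations. Tiwari [18] uses such convergence to compare sums of square roots, in a number of operations that depends on the bit length of the input.

## 5 Relating the Bound to Factoring

It is known that short programs for integers with many prime divisors lead to factoring algorithms; see Lipton [12]. We include a proof of the form we need.

**Lemma 6** *Let $\Pi$ be an infinite set of primes with at least one element not exceeding $X_0$. Let $Z$ be a non-zero integer divisible by more than two thirds of the primes in $\Pi$ up to $X_0$. Then there are $X\ge X_0$ and a Boolean circuit of size $O(\tau(Z)\log^2X+\log^3X)$ that finds a proper factor of $pq$ with probability at least $4/9$, when $p$ and $q$ are independent and uniform among the primes in $\Pi$ up to $X$.*

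**Proof:** Let $\rho_j$ be the fraction of the first $j$ primes in $\Pi$ that divide $Z$. Let $j_0\ge1$ be the number of primes in $\Pi$ up to $X_0$. Then $\rho_{j_0}>2/3$ and $\rho_j\to0$.

For the least $j>j_0$ with $\rho_j\le2/3$, we have $\rho_j\ge\rho_{j-1}/2>1/3$. Let $X$ be the $j$-th prime in $\Pi$. Exactly one of $p$ and $q$ divides $Z$ with probability $2\rho_j(1-\rho_j)\ge4/9$. The circuit runs the program for $Z$ modulo $pq$, and outputs the greatest common divisor of the result and $pq$. ■

**Definition** Let $\mathrm{Fac}(m)$ be the least size of a Boolean circuit that finds a proper factor of $pq$ with probability at least $1/25$, for independent uniform primes $p,q\le2^m$.

**Corollary 2** *Suppose that the threshold problem for $F_\ell$ is solved in time $S_\ell$ and width $\Delta_\ell$.*

1. *Under the Shub–Smale hypothesis, $S_\ell\Delta_\ell$ is not bounded by a polynomial in $\ell$.*
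2. *If $\mathrm{Fac}(m)=m^{\omega(1)}$, then $S_\ell\Delta_\ell=\ell^{\omega(1)}$.*
3. *If $\mathrm{Fac}(m)\ge2^{m^\epsilon}$ for some $\epsilon>0$ and all large $m$, then $S_\ell\Delta_\ell=2^{\Omega(\ell^\epsilon)}$.*

**Proof:** The first statement follows from Theorem 1(a), since $\mu$ is non-decreasing.

For the others, apply Lemma 6 to the set of all primes, with $X_0=2^\ell$ and with $Z$ a cheapest non-zero multiple of $(2^\ell)!$. Put $m=\lceil\log_2X\rceil\ge\ell$. For large $\ell$, the prime number theorem shows that at least a third of the primes up to $2^m$ are at most $X$. On primes up to $2^m$, the circuit therefore succeeds with probability at least $4/81>1/25$. Thus for some $m\ge\ell$,
$$\mathrm{Fac}(m)=O\bigl(\mu(2^\ell)\,m^2+m^3\bigr).$$
This gives $\mu(2^\ell)=\ell^{\omega(1)}$ in the second case and $\mu(2^\ell)=2^{\Omega(\ell^\epsilon)}$ in the third. Now apply Theorem 1(a). ■

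**How many multiplications can be allowed?** Consider evaluators of time at most $T$ that divide only by constants, and count the products in which both factors depend on $x$. With $O(\log T)$ such products the degree is $T^{O(1)}$, and Lemma 1 gives time and width $T^{O(1)}$.

Now make the third assumption of Corollary 2, and take $\ell=\lceil(\log T)^{2/\epsilon}\rceil$. The evaluator of $F_\ell$ uses $O(\log^{6/\epsilon}T)$ products, yet time multiplied by width must be $T^{\Omega(\log T)}$. Under this assumption, the number of multiplications that parametric search tolerates in one dimension is optimal up to a fixed power.

## 6 Applications

The polynomial $F_\ell$ has randomly chosen coefficients and is concave only on an interval. With a second parameter and a more special factoring problem, a much simpler instance suffices.

Let $\delta$ be even. For positive inputs $u_1,u_2,u_3,y$, consider the weights
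$$W_1=1+u_1-x_1^\delta,\qquad W_2=1+u_2-x_2^\delta,\qquad W_3=1+u_3-(y-x_1-x_2)^\delta .$$
They are concave on all of $\mathbb R^2$, and $F=\min(W_1,W_2,W_3)$ is evaluated in $O(\log\delta)$ operations.

On three parallel edges from $s$ to $t$, the function $F$ is both the parametric $s$-$t$ distance and the parametric minimum spanning tree weight. On a path with three edges it is the parametric max flow, wherever the capacities are non-negative. In each case we ask whether $F$ attains a value of at least $1$.

**Theorem 3** *Let $\delta$ be even, and let $\Pi$ be the set of primes congruent to $1$ modulo $\delta$. Assume that $\Pi$ has an element not exceeding $\delta^3/100$. Suppose that an algorithm of time $S$ and width $\Delta$ decides whether $\max F\ge1$, for all positive real $u_1,u_2,u_3,y$.*

*Then for some $X\ge\delta^3/100$, a Boolean circuit of size $O(S\Delta^8\log^2X+\log^3X)$ factors the product of two independent uniform primes in $\Pi\cap[1,X]$ with probability at least $4/9$.*

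**Proof:** Take algebraically independent positive reals $t_1,t_2,t_3$, and let $u_i=t_i^\delta$. Then $F(x)\ge1$ if and only if
$$|x_1|\le t_1,\qquad |x_2|\le t_2,\qquad |y-x_1-x_2|\le t_3 .$$
Such a point exists if and only if $y\le t_1+t_2+t_3$. Lemma 2 gives a non-zero polynomial $G$ with $s=\tau(G)=O(S\Delta^8)$ and $G(u,t_1+t_2+t_3)=0$.

The integer polynomial
$$Q(V_1,V_2,V_3,Y)=G(V_1^\delta,V_2^\delta,V_3^\delta,Y)$$
is non-zero and has degree at most $\delta2^s$. By algebraic independence, $Q(V,V_1+V_2+V_3)$ is identically zero.

Let $p\in\Pi$ with $p\le\delta^3/100$. The field $\mathbb F_p$ contains $\delta$ solutions of $\omega^\delta=1$, and $Q$ is unchanged when any $V_i$ is multiplied by one of them. So $Q$ vanishes on the $\delta^3$ hyperplanes
$$Y=\omega_1V_1+\omega_2V_2+\omega_3V_3$$
of $\mathbb F_p^4$. No two of their linear forms are proportional. The events that a uniform point lies on them are therefore pairwise independent, and each has probability $1/p$. By Chebyshev's inequality, the point misses all of them with probability at most $p/\delta^3\le1/100$.

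Let $Z$ be the value of $Q$ at a uniform point of $\{1,\dots,4\delta^32^s\}^4$. Each residue vector modulo $p$ has probability at most $2p^{-4}$, so $p$ fails to divide $Z$ with probability at most $1/50$. The probability that a third or more of these primes fail is thus at most $3/50$. By the Schwartz–Zippel lemma, $Z=0$ with probability at most $1/4$.

Some choice of the point therefore satisfies the conditions of Lemma 6 with $X_0=\delta^3/100$. The set $\Pi$ is infinite by Dirichlet's theorem, and $\tau(Z)=O(s+\log\delta)$. The theorem follows. ■

Products of two primes congruent to $1$ modulo a known power of two are the moduli of the cryptosystem of Joye and Libert [11]. Coppersmith's method [9] factors them when $\delta$ is about $X^{1/2}$ or larger. We know of no polynomial method in the range $\delta=O(X^{1/3})$ of the theorem. If such moduli are hard for circuits throughout this range, then none of the three graph problems has an algorithm whose time and width are polynomial in $\log\delta$.

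## 7 Conclusions and Open Problems

For bounded degree, Toledo observed that the difficulty of maximization comes from the comparisons and separating constraints rather than from $F$. For unbounded degree the objective alone suffices, under the hypotheses above. Our hard function is one polynomial, and the only tests needed are the two linear ones that define its domain. Several questions remain.

- Is the threshold problem for $F_\ell$ hard for algorithms of unlimited width whose root steps have degree less than $r$? Some restriction is needed. Root steps of degree $r$ compute the periods, and hence $\alpha$, in polynomial time and exponential width. Similarly, nested square roots solve the instance of Section 6 when $\delta$ is a power of two.
- Is a fixed power of $\delta$ necessary in Lemma 1? Our reduction cannot show this, because $\mu(k)$ is subexponential in $\log k$. Cheng [7] proved this under a smoothness conjecture, and a recent preprint of Zhang [20] gives an unconditional bound.
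- Does Corollary 2 hold for a univariate concave polynomial with few monomials? For the related problem of counting the real roots of a polynomial with four terms, Bastani, Hillar, Popov and Rojas [2] achieve time polynomial in $\log\delta$ on most inputs.
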